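# Sharp Resilience Thresholds for Localized Data Shapley

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing exact data Shapley values for a threshold-based K-nearest neighbor (KNN) model takes quadratic time if every test point is compared with every training point. Zhang et al. (NeurIPS 2025) avoid this cost when the data are 3-perturbation resilient for $k$-center and the model's radius $\tau$ is at most the optimal cluster radius $\tau^*$. We determine, for every resilience factor $\xi>1$, exactly which radii permit such a saving in general metric spaces, for algorithms that stay correct on all inputs. The threshold is $\tau/\tau^*=\xi-1$ for $\xi\ge2$, and $\tau/\tau^*=(\xi-1)^2/\xi$ for $\xi<2$. Up to the threshold, $\tilde O(N(k+s))$ distance evaluations suffice for $N$ points in $k$ clusters of size at most $s$, and this is nearly optimal. Beyond it, $\Omega(N^2)$ evaluations are necessary. In particular, the constant 3 can be lowered to 2 and no further. Strictly below the threshold we obtain a polynomial saving in total time even for $\xi<2$, where recovering the clusters is intractable. In Euclidean space we also improve the running time under the original hypothesis.

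## 1 Introduction

Data valuation asks how much each training example contributes to a model. The Shapley value [2] gives an axiomatic answer [3], but its definition ranges over exponentially many subsets. For KNN models, Jia et al. [4] reduced the computation to one sort per test point. With $n$ training points and $m=\Theta(n)$ test points, the total is still quadratic in $N=n+m$.

Zhang et al. [1] addressed this for threshold-based KNN, which ignores training points farther than $\tau$ from the test point. Their Theorem 4 assumes that the data are 3-perturbation resilient for $k$-center, with optimal radius $\tau^*\ge\tau$ and largest cluster size $s$. It gives exact values in dimension $d$ in time
$$O\big(kn(d+\log n)+ms(d+\log s)\big).\tag{1}$$
Their algorithm is also *robust*: if the assumption fails, it becomes slower but remains exact. This matters because resilience is difficult to check.

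If robustness is given up, replacing 3 by 2 follows quickly from known results. Under 2-resilience a greedy algorithm finds the clusters [7], and the clusters are more than $\tau^*$ apart [8]. This argument has two limits. It does not certify that no neighbor was missed. It also says nothing below 2, where no polynomial-time algorithm finds the clusters unless $\mathbf{NP}=\mathbf{RP}$ [7].

We overcome both limits. Our results involve two functions:
$$h(\xi)=\begin{cases}(\xi-1)^2/\xi,&1<\xi<2,\\ \xi-1,&\xi\ge2,\end{cases}\qquad g(\xi)=\begin{cases}\min\left\{(\xi-1)^2,\frac{\xi(\xi-1)}{\xi+1}\right\},&1<\xi<2,\\ \frac{\xi^2}{\xi+1},&\xi\ge2.\end{cases}$$
They satisfy $h<g$. In units of $\tau^*$, $g$ is the cluster separation that resilience guarantees, and $h$ is the separation that can be certified cheaply. The table summarizes the bounds for $m=\Theta(n)$, omitting $d$ and logarithmic factors.

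| Space | Resilience | $\tau/\tau^*$ | Cost | Source |
|---|---|---|---|---|
| metric | $\xi=3$ | $\le1$ | $N(k+s)$ time | [1] |
| metric | $\xi\ge2$ | $\le h(\xi)$ | $N(k+s)$ time | Theorem 7(a) |
| metric | $1<\xi<2$ | $\le h(\xi)$ | $N(k+s)$ distance evaluations | Theorem 7(b) |
| metric | $1<\xi<2$ | $<h(\xi)$ | $N(\sqrt{Nk}+s)$ time | Theorem 7(c) |
| metric | $\xi>1$ | $>h(\xi)$ | $\Omega(N^2)$ evaluations, if robust | Theorem 9 |
| Euclidean | $\xi>1$ | $\le g(\xi)/c$, with $c>1$ | $N^{1+1/c^2+o(1)}+Ns$ time | Theorem 8(b) |

Sections 2 and 3 fix notation and reduce valuation to neighbor search. Section 4 shows how to compete with the best possible set of landmarks. Section 5 contains the main upper bounds, Section 6 the lower bounds, and Section 7 the remaining questions.

## 2 Preliminaries

### 2.1 Threshold-based KNN Shapley Value

Let $D$ and $D_{\rm test}$ be sets of $n$ and $m$ labeled points, and let $\mathsf d$ be a metric on their disjoint union $X$. Write $B(x,r)=\{y\in X:\mathsf d(x,y)\le r\}$.

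For a test point $t$, let $w_t(z)$ be zero if the labels of $z$ and $t$ differ. Otherwise let it be a positive function of $\mathsf d(z,t)$, such as a constant or a Gaussian kernel. As in [1], the utility $\bar v_t(S)$ is the sum of $w_t$ over the $K$ points of $S\cap B(t,\tau)$ nearest to $t$, or over all of them if there are fewer. Ties are broken by index. The value of $z\in D$ is
$$\phi(z)=\frac1m\sum_{t\in D_{\rm test}}\phi_t(z),\qquad \phi_t(z)=\frac1n\sum_{S\subseteq D\setminus\{z\}}\binom{n-1}{|S|}^{-1}\big[\bar v_t(S\cup\{z\})-\bar v_t(S)\big].$$

### 2.2 Model of Computation

One distance evaluation costs $O(d)$ time. Arithmetic operations and weight evaluations cost $O(1)$. In a general metric, evaluations are the only access to $\mathsf d$.

An algorithm is *robust* if, on every metric input, it returns all exact values with probability at least $2/3$. A *promise* algorithm need only do so on resilient inputs with the stated parameters. Our robust algorithms for general metrics never err.

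## 3 Baseline: Valuation from Neighbor Lists

**Lemma 1** (Jia et al. [4]; Zhang et al. [1]). *Let $z_1,\dots,z_q$ be the points of $D\cap B(t,\tau)$ in order of distance from $t$. All other points have $\phi_t=0$, and*
$$\phi_t(z_q)=\frac{\min(K,q)}q\,w_t(z_q),\qquad \phi_t(z_i)=\phi_t(z_{i+1})+\frac{\min(K,i)}i\big(w_t(z_i)-w_t(z_{i+1})\big).$$

Call $(t,z)\in D_{\rm test}\times D$ a *close pair* if $\mathsf d(t,z)\le\tau$. The baseline finds the close pairs by evaluating all $mn$ distances. If each test point is in at most $s$ close pairs, Lemma 1 finishes the valuation in $O(N+ms\log s)$ time. Each algorithm below therefore only lists the close pairs, and this last step is understood.

## 4 Landmark Selection without Clustering

A point $c$ *separates* $(t,z)$ if $|\mathsf d(c,t)-\mathsf d(c,z)|>\tau$. By the triangle inequality, a separated pair is not close. For $L\subseteq X$, let $W(L)$ be the number of pairs in $D_{\rm test}\times D$ that no point of $L$ separates. The algorithm of [1], run with landmark set $L$, makes $\Omega(N|L|+W(L))$ evaluations. We nearly match this quantity for the best $L$, with no assumption on the data.

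### 4.1 Estimation by Sampling

A *sample of accuracy $u$* from a nonempty finite set $U$ consists of $\lceil72|U|\ln N/u\rceil$ independent uniform draws. It estimates the size of $A\subseteq U$ by $|U|$ times the fraction of draws in $A$. The estimate is *good* if its error is at most $\frac12\max\{|A|,u\}$.

**Lemma 2.** *For each fixed $A$, the estimate is good with probability at least $1-2N^{-6}$.*

*Proof.* With $q$ draws, the expected number of hits is at most $M=q\max\{|A|,u\}/|U|$, and $M\ge72\ln N$. By Bernstein's inequality, a deviation above $M/2$ has probability at most $2e^{-M/12}$. ∎

For a good estimate, a value of at least $2u$ implies $|A|\ge u$, and a value below $2u$ implies $|A|<4u$.

### 4.2 Competing with the Best Landmarks

The next algorithm treats landmark selection as set cover on pairs. It combines the sample-then-accept step of sublinear set cover [13, 14] with decreasing thresholds [15].

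> **Algorithm 1: Greedy Landmark Selection**
> 1. Set $E\leftarrow D_{\rm test}\times D$. Stop whenever $E$ becomes empty.
> 2. For $\theta=N^2,N^2/2,N^2/4,\dots$, while $\theta\ge N\ln N$, make one pass over all $c\in X$:
>    - With a fresh sample of accuracy $\theta$ from $E$, estimate how many pairs of $E$ are separated by $c$.
>    - If the estimate is at least $2\theta$, evaluate all distances from $c$ and delete these pairs from $E$.
> 3. Evaluate the pairs left in $E$.

**Theorem 3.** *Algorithm 1 runs in polynomial time and always finds all close pairs. On every metric input, with probability at least $1-1/N$, its number of distance evaluations is*
$$O\Big(\min_{\emptyset\ne L\subseteq X}\big\{N|L|\log^2N+W(L)\big\}\Big).$$

The proof is in Appendix A.

## 5 Fast Data Shapley Values for Every Resilience Factor

### 5.1 Algorithm Description

**Certifying a clustering.** For $\xi\ge2$ we can find the clusters by farthest-first traversal (FFT). FFT repeatedly selects the point farthest from those already selected, and it 2-approximates $k$-center with $O(Nk)$ evaluations [10]. The difficulty is to certify that no close pair joins two clusters. We do this by letting the landmark of each cluster change during the search.

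> **Algorithm 2: Certified Clustering** (input $k$)
> 1. Select $k$ points by FFT, and let $V_1,\dots,V_k$ be their Voronoi cells. Evaluate all distances within cells.
> 2. For $x\in V_i$ let $e(x)=\max_{y\in V_i}\mathsf d(x,y)$. Let $v_i$ minimize $e$ on $V_i$, and set $R=\max_ie(v_i)$.
> 3. For each $x$ with $e(x)>R$ and each $j$ with $x\notin V_j$, check that $\mathsf d(x,v_j)>R+\tau$.
> 4. For each $i$, list $V_i$ as $y_1,y_2,\dots$ and set $p\leftarrow1$. Then, for each $j\ne i$ in turn:
>    - For each $z\in V_j$, scan for the least $p_z\ge p$ with $\mathsf d(z,y_{p_z})>R+\tau$.
>    - Set $p\leftarrow\max_{z\in V_j}p_z$.
> 5. If a check or a scan fails, run the baseline. Otherwise report the close pairs within cells.

**Peeling balls.** For $\xi<2$, Algorithm 1 saves distance evaluations, but maintaining $E$ takes at least $mn$ time. To save total time, we repeatedly remove a ball whose enlargement by $\tau$ contains few remaining points.

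> **Algorithm 3: Ball Peeling** (input $H\le N$)
> 1. Set $Y\leftarrow X$ and $b\leftarrow\lceil\sqrt N\rceil$. Stop whenever $Y$ becomes empty.
> 2. While $|Y|>b$, run a *stage*: set $u=N/b$, make $H$ passes over all $c\in X$, and then double $b$. Each $c$ is processed as follows.
>    - Let $\nu(r)=|Y\cap B(c,r)|$. From one fresh sample of $Y$ of accuracy $u$, form estimates $\hat\nu(r)$ for all $r$.
>    - *Accept* $c$ if some $r$ has $\hat\nu(r)\ge2u$ and $\hat\nu(r+\tau)\le2b$.
>    - If $c$ is accepted, evaluate its distances to $Y$. Let $r$ be the largest of them with $\nu(r+\tau)\le4b$, if one exists. Evaluate all pairs between $Y\cap B(c,r)$ and $Y\cap B(c,r+\tau)$, and delete $B(c,r)$ from $Y$.
> 3. Evaluate all pairs within $Y$. Report the close pairs found.

**Hashing in Euclidean space.** Here we use the following standard form of locality-sensitive hashing, obtained by concatenating the hash functions of [16].

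**Lemma 4** (Andoni and Indyk [16]). *Fix $c>1$. There is a random hash function on $\mathbb R^d$ that can be sampled and evaluated in $dN^{o(1)}$ time and has two properties. Points within distance $\tau$ collide with probability at least $\pi=N^{-1/c^2-o(1)}$. Points farther apart than $c\tau$ collide with probability at most $1/N$.*

The algorithm is the approximate connected components method of [17].

> **Algorithm 4: Euclidean Grouping** (input $c$)
> 1. Start with singleton groups. Repeat $\lceil3\ln N/\pi\rceil$ times: hash $X$ with a fresh function, and merge the groups of any two points that share a bucket and are within $c\tau$.
> 2. Evaluate all test–training pairs within groups.

### 5.2 Perturbation Resilience

The $k$-center cost of a $k$-element set $A\subseteq X$ is $\max_x\min_{a\in A}\mathsf d(x,a)$. A *clustering induced by $A$* assigns each point to a nearest member of $A$.

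**Definition 1** (Perturbation). A $\xi$-perturbation is a symmetric function $\mathsf d'$, not necessarily a metric, with $\mathsf d\le\mathsf d'\le\xi\mathsf d$.

**Definition 2** (Resilience [6, 7]). The instance is $\xi$-resilient with clusters $C_1,\dots,C_k$ if, under every $\xi$-perturbation, every clustering induced by an optimal center set equals $\{C_1,\dots,C_k\}$.

This is the notion used in [1]. We assume $k<N$ and put $\lambda=\tau/\tau^*$. In the lemmas below and in all proofs about resilient instances, we rescale so that $\tau^*=1$, and hence $\tau=\lambda$.

Fix optimal centers $c_i\in C_i$, and write $a(x)=\mathsf d(x,c_i)\le1$ for $x\in C_i$. Call a $k$-element set *admissible* if its cost is at most $\xi$. A *transversal* has exactly one point in each cluster.

Balcan et al. [7, Theorem 3.1] showed that admissible sets induce the optimal clustering. A refinement of their perturbation gives an exact characterization, which we use for both upper and lower bounds.

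**Lemma 5.** *An instance with $\tau^*=1$ is $\xi$-resilient with clusters $C_1,\dots,C_k$ if and only if every admissible set is a transversal $\{a_1,\dots,a_k\}$, with $a_i\in C_i$, that satisfies*
$$\mathsf d(x,a_j)>\xi\min\{1,\mathsf d(x,a_i)\}\qquad\text{for all }x\in C_i\text{ and }j\ne i.\tag{2}$$

**Lemma 6.** *In a $\xi$-resilient instance with $\tau^*=1$, the following hold.*

1. *A set of at most $k$ points that covers $X$ within distance $\xi$ meets every cluster.*
2. *If $z\notin C_i$, then $\mathsf d(z,c_i)>\max\{\xi a(z),\,\xi-1\}$.*
3. *If $\xi\ge2$, every transversal is admissible, and the Voronoi cells of the first $k$ FFT points are the clusters.*
4. *Points in different clusters are more than $g(\xi)$ apart.*

The bound $\xi a(z)$ in part 2 is center proximity [9], and part 3 is due to [7]. Both lemmas are proved in Appendix A.

### 5.3 Theoretical Analysis

We can now state the main theorem.

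**Theorem 7.** *Algorithms 1, 2 and 3 yield the exact data Shapley values on every metric input. Suppose that $X$ is $\xi$-resilient with $k$ clusters of size at most $s$, and that $\lambda\le h(\xi)$.*

*(a) If $\xi\ge2$, the deterministic Algorithm 2 takes $O(dN(k+s)+ms\log s)$ time.*

*(b) If $1<\xi<2$, Algorithm 1 makes $O(Nk\log^2N+ms)$ distance evaluations with probability at least $1-1/N$.*

*(c) Suppose $1<\xi<2$ and $\lambda\le(1-\eta)h(\xi)$ for some $\eta\in(0,1)$. Set $H=1+\lceil\log_\xi\frac1{\eta(\xi-1)}\rceil$, and let $N\ge H$. With probability at least $1-1/N$, Algorithm 3 takes time*
$$O\big(HN(\sqrt{Nk}+s)(d+\log N)\log N\big).$$

The proof is in Appendix A. For fixed $\xi$ and $\eta$, the bound in (c) is polynomially below $dN^2$ whenever $k,s\le N^{1-\Omega(1)}$. For example, it is $\tilde O(dN^{7/4})$ when $k,s=\Theta(\sqrt N)$. Algorithms 1 and 3 are not told $k$, $s$ or $\tau^*$.

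Part (a) does not follow from a better analysis of the algorithm of [1]. Take $k$ stars with center–leaf distance 1, leaf–leaf distance 2, and distance 3 between points of different stars. By Lemma 5, this instance is $\xi$-resilient for every $\xi<3$. FFT may select one leaf per star. For $\tau=1$, every other test leaf then scans all training points at distance between 1 and 3 from its landmark, which is essentially all of $D$.

Larger radii can be handled if resilience is promised or the metric is Euclidean.

**Theorem 8.** *Let $X$ be $\xi$-resilient with $k$ clusters of size at most $s$.*

*(a) If $\xi\ge2$ and $\lambda\le g(\xi)$, a deterministic promise algorithm, given $k$, computes the exact values in $O(dNk+ms(d+\log s))$ time.*

*(b) If $X\subset\mathbb R^d$, $\xi>1$ and $\lambda\le g(\xi)/c$ for a fixed $c>1$, Algorithm 4 takes expected time*
$$dN^{1+1/c^2+o(1)}+O(ms(d+\log s)).$$
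*Its output is exact with probability at least $1-1/N$ on every Euclidean input, resilient or not.*

Under the hypothesis of [1] we may take $c=g(3)=9/4$. The first term of (1) is then replaced by $O(dN^{1.2})$, however large $k$ is. With clusters of size $N^{1/5}$, the total drops from $\tilde O(dN^{1.8})$ to $\tilde O(dN^{1.2})$. Moreover, $k+s\ge2\sqrt N$. So for $m=\Theta(n)$, taking $c=3/2$ attains (1) in Euclidean space for every $\xi>1$, provided $\lambda\le\frac23g(\xi)$.

## 6 Lower Bounds

The bounds in this section concern general metrics. They apply to randomized algorithms and need no complexity assumption.

**Theorem 9.** *Let $\xi>1$, $K\ge1$, $k\ge3$ and $s\ge4$. For every $\lambda>h(\xi)$ there is a $\xi$-resilient instance with $\tau=\lambda\tau^*$, $k$ clusters, largest cluster size $s$, and $n,m=\Theta(ks)$, on which every robust algorithm makes $\Omega(N^2)$ distance evaluations in expectation. If $\lambda>g(\xi)$, the same holds for promise algorithms.*

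Thus $h$ is the exact threshold for robust algorithms at every $\xi>1$, including its jump from $1/2$ to $1$ at $\xi=2$. For $\xi\ge2$, the function $g$ is the exact threshold for promise algorithms. Since $g(\xi)<1$ for $\xi<2$, the constant 2 is optimal at $\tau=\tau^*$ for both kinds of algorithm.

Below the threshold, the evaluation counts in Theorem 7(a) and (b) are optimal up to a constant factor and a factor $O(\log^2N)$, respectively.

**Theorem 10.** *Fix $\xi>1$, $\lambda>0$ and $K$. Let $N=k\sigma$, where $k$ and $\sigma$ are even and $\sigma\ge C\log N$ for a sufficiently large constant $C$. Every robust algorithm makes $\Omega(N(k+\sigma))$ expected evaluations on some $\xi$-resilient instance with $n=m$, $\tau=\lambda\tau^*$, and $k$ clusters of size $\Theta(\sigma)$.*

Both proofs are in Appendix A.

## 7 Conclusion

Any resilience factor above 1 suffices to localize exact threshold-based KNN valuation, provided the radius is small enough. We have determined exactly how small it must be for robust algorithms in general metrics.

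Several questions remain. For $\xi<2$ in general metrics, the near-optimal evaluation count and the subquadratic running time come from different algorithms, and we do not know whether total time $\tilde O(dN(k+s))$ is possible. For promise algorithms with $\xi<2$, we only locate the threshold between $h$ and $g$, whose ratio is below $1.62$. Our lower bounds do not apply to algorithms that read Euclidean coordinates, and we have not evaluated the algorithms experimentally.

## A Missing Proofs

Throughout, $\gamma=\xi-1$.

### Proof of Theorem 3

Only separated pairs are deleted, so the output is always correct. The running time is clearly polynomial. There are at most $N^2$ estimates, each from a fresh sample, so by Lemma 2 all are good with probability at least $1-1/N$. Assume this, and fix a nonempty $L$.

After the pass with threshold $\theta$, each point separates fewer than $4\theta$ pairs of $E$. Hence $|E|\le W(L)+4\theta|L|$ after that pass, and $|E|\le W(L)+8\theta|L|$ before it. The latter bound also holds for the first pass, where $\theta=N^2$.

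Write $E_\theta$ for $E$ at the start of the pass. The samples cost $O(N+N|E_\theta|\ln N/\theta)$ evaluations. Each accepted point costs at most $N$ evaluations and deletes at least $\theta$ pairs, so accepted points cost at most $N|E_\theta|/\theta$ in total. The pass therefore costs
$$O\big(W(L)\,N\ln N/\theta+N|L|\ln N\big).$$
There are $O(\log N)$ passes, and $\sum_\theta1/\theta\le2/(N\ln N)$. The last threshold is below $2N\ln N$, so Step 3 costs at most $W(L)+8N|L|\ln N$. Summing gives the bound. ∎

### Proof of Lemma 5

*Necessity.* Define
$$\mathsf d_0(x,y)=\begin{cases}\xi\min\{1,\mathsf d(x,y)\},&\mathsf d(x,y)\le\xi,\\ \xi\,\mathsf d(x,y),&\text{otherwise.}\end{cases}$$
This is a $\xi$-perturbation, and $\mathsf d\ge1$ implies $\mathsf d_0\ge\xi$. So every $k$-element set has $\mathsf d_0$-cost at least $\xi$. An admissible set $A$ has $\mathsf d_0$-cost at most $\xi$, so it is optimal and induces the clusters. Thus $A$ is a transversal. For $x\in C_i$ we also have $\mathsf d(x,a_i)\le\mathsf d_0(x,a_i)\le\xi$, and hence $\mathsf d_0(x,a_i)=\xi\min\{1,\mathsf d(x,a_i)\}$.

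Suppose (2) fails for $x$ and $j$, that is, $\mathsf d(x,a_j)\le\mathsf d_0(x,a_i)$. Obtain a perturbation $\mathsf d_1$ from $\mathsf d_0$ by resetting the single pair $\{x,a_j\}$ to its original distance. By resilience, an optimal solution under $\mathsf d_1$ assigns points only within clusters, where $\mathsf d_1=\mathsf d_0$. Its cost is therefore at least $\xi$, so $A$ is optimal under $\mathsf d_1$ too. But $a_i$ is not the unique $\mathsf d_1$-nearest center of $x$. Hence $A$ induces a clustering that separates $x$ from $a_i$, a contradiction.

*Sufficiency.* Let $A$ be optimal under a perturbation $\mathsf d'$. Its $\mathsf d'$-cost is at most $\xi$, so $A$ is admissible. If $a_j$ were a $\mathsf d'$-nearest center of some $x\in C_i$ with $j\ne i$, then
$$\mathsf d(x,a_j)\le\mathsf d'(x,a_j)\le\min\{\xi,\mathsf d'(x,a_i)\}\le\xi\min\{1,\mathsf d(x,a_i)\},$$
contradicting (2). ∎

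### Proof of Lemma 6

*Part 1.* Suppose such a set misses $C_i$. If at least $k$ points lie outside $C_i$, pad the set to $k$ points outside $C_i$. The result is admissible but not a transversal, contradicting Lemma 5. Otherwise every other cluster is a singleton $\{c_j\}$. Then some $y\in C_i$ has $a(y)=1$, and (2) gives $\mathsf d(y,c_j)>\xi$ for all $j\ne i$. So $y$ is not covered, again a contradiction.

*Part 2.* Applying (2) to the optimal centers gives $\mathsf d(z,c_i)>\xi a(z)$. If $\mathsf d(z,c_i)\le\gamma$, then $z$ covers $C_i$ within $\xi$, and $\{z\}\cup\{c_j:j\ne i\}$ violates part 1.

*Part 3.* Clusters have diameter at most $2\le\xi$, so transversals are admissible. The FFT set has cost at most 2, so it is admissible too. Since $\mathsf d(x,a_i)\le\xi$, inequality (2) gives $\mathsf d(x,a_j)>\mathsf d(x,a_i)$. The cells are therefore the clusters.

*Part 4.* Let $x\in C_i$ and $z\in C_j$ with $i\ne j$.

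Suppose $\xi\ge2$. Let $y$ be a point of $C_i$ farthest from $x$, at distance $e$. Applying (2) to a transversal containing $y$ and $z$ gives $\mathsf d(x,z)>\xi\min\{1,e\}$. By part 1, $z$ does not cover $C_i$ within $\xi$, so $\mathsf d(x,z)>\xi-e$. The first bound proves the claim when $e\ge\xi/(\xi+1)$, and the second proves it otherwise.

Suppose $\xi<2$, and by symmetry let $a(z)\le a(x)$. If $a(x)\ge\gamma$, part 2 gives
$$\mathsf d(x,z)\ge\mathsf d(x,c_j)-a(z)>\gamma a(x)\ge\gamma^2.$$
Otherwise $a(z)<\gamma$, so replacing $c_j$ by $z$ leaves an admissible set. Then (2) gives $\mathsf d(x,z)>\xi a(x)$. Part 2 also gives $\mathsf d(x,z)\ge\mathsf d(z,c_i)-a(x)>\gamma-a(x)$. The larger of these two bounds is at least $\xi\gamma/(\xi+1)$. ∎

### Proof of Theorem 7

**(a) Correctness on every input.** Suppose Steps 3 and 4 succeed. Let $x\in V_i$ and $z\in V_j$ with $i\ne j$. If $e(x)>R$, Step 3 gives
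$$\mathsf d(x,z)\ge\mathsf d(x,v_j)-e(v_j)>\tau.$$
If $e(x)\le R$, Step 4 found some $y\in V_i$ with $\mathsf d(z,y)>R+\tau$, so
$$\mathsf d(x,z)\ge\mathsf d(z,y)-e(x)>\tau.$$
Hence every close pair lies within a cell.

**No failure on resilient inputs.** By Lemma 6(3), the cells are the clusters. Hence $R=\tau^*=1$ and $R+\tau\le\xi$.

If $e(x)>1$, choose $y$ in the cluster of $x$ with $\mathsf d(x,y)>1$. Applying (2) to a transversal containing $y$ and $v_j$ gives $\mathsf d(x,v_j)>\xi$. So Step 3 succeeds.

Now fix $i$ in Step 4. For each completed cell $V_j$, let $u_j\in V_j$ attain $\max_zp_z$. Every point of $V_i$ that the pointer $p$ passed while processing $V_j$ is within $R+\tau\le\xi$ of $u_j$. Thus the points $u_j$ chosen so far cover $y_1,\dots,y_{p-1}$ within $\xi$.

Suppose the scan fails for a point $z$ of the current cell. Then $z$ covers the rest of $V_i$ within $\xi$. Take $z$, the points $u_j$, and one arbitrary point from each remaining cluster other than $V_i$. Each of these $k-1$ points covers its own cluster within $2\le\xi$, and together they cover $V_i$. This contradicts Lemma 6(1).

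**Cost.** Steps 1–3 use $O(N(k+s))$ evaluations. In Step 4, if the pointer advances by $\delta_{ij}$ while $V_j$ is processed, that cell costs at most $|V_j|(1+\delta_{ij})$ evaluations. Since $\sum_j\delta_{ij}\le|V_i|$, the total is at most
$$\sum_i\big(N+s|V_i|\big)=N(k+s).$$
Lemma 1 adds $O(N+ms\log s)$ time.

**(b)** Apply Theorem 3 with $L=\{c_1,\dots,c_k\}$. Take two points in different clusters, named $x\in C_i$ and $z$ so that $a(x)\le a(z)$. By Lemma 6(2),
$$\mathsf d(z,c_i)-\mathsf d(x,c_i)>\max\{\gamma a(x),\ \gamma-a(x)\}\ge\gamma^2/\xi\ge\tau.$$
The middle inequality averages the two terms with weights $1/\xi$ and $\gamma/\xi$. So $L$ separates every pair that joins two clusters, and $W(L)\le ms$.

**(c) Correctness on every input.** Consider a close pair. If neither endpoint is ever deleted, Step 3 finds it. Otherwise consider the first deletion of an endpoint, by a ball $B(c,r)$. Just before it, the other endpoint lies in $Y\cap B(c,r+\tau)$, so the pair is evaluated.

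**Cost of a stage.** There are at most $N$ stages. Each has $H\le N$ passes over $N$ points, and each point has at most $N$ distinct nonempty balls. Samples are fresh, so by Lemma 2 all estimates are good with probability at least $1-2N^{-2}\ge1-1/N$. Assume this, and note that $u\le b$.

A sample has size $O(b\log N)$. Evaluating its distances, sorting them and testing for acceptance take $O(b(d+\log N)\log N)$ time. If $c$ is accepted, the witnessing radius satisfies $\nu(r)\ge u$ and $\nu(r+\tau)\le4b$, so at least $u$ points are deleted. A stage thus has at most $N/u=b$ acceptances. Each costs $O(N(d+\log N))$ time, plus at most $4b$ evaluations per deleted point. The stage therefore takes $O(HNb(d+\log N)\log N)$ time.

**Progress.** Define $r_1=\gamma-\lambda$ and $r_{j+1}=\xi r_j-\lambda$. Solving the recurrence gives
$$r_j=\frac\lambda\gamma+\xi^{j-1}\gamma\Big(1-\frac{\lambda}{h(\xi)}\Big)\ge\xi^{j-1}\gamma\eta,$$
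so $r_H\ge1$. Let $X_0=\emptyset$ and $X_j=\{x:a(x)\le r_j\}$. Then $X_H=X$, and
$$B(c_i,r_j+\tau)\subseteq C_i\cup X_{j-1}.\tag{3}$$
Indeed, for $j=1$ the radius is $\gamma$, and Lemma 6(2) excludes all points outside $C_i$. For $j>1$ the radius is $\xi r_{j-1}$, and the same lemma shows that any $z\notin C_i$ in the ball has $a(z)<r_{j-1}$.

Consider a stage with $b\ge s+2\sqrt{Nk}$, so that $s+4uk\le b$. We claim that $|Y\cap X_j|\le4uk$ after pass $j$. This is trivial for $j=0$. When $c_i$ is processed in pass $j$, inclusion (3) and the induction hypothesis give $\nu(r_j+\tau)\le s+4uk\le b$. If $\nu(r_j)\ge4u$, then $c_i$ is accepted and all of $Y\cap B(c_i,r_j)$ is deleted. In either case fewer than $4u$ points of that ball remain. The $k$ balls $B(c_i,r_j)$ cover $X_j$, which proves the claim.

After pass $H$ we have $|Y|\le b$, so the loop ends. Hence $b=O(s+\sqrt{Nk})$ throughout. The stage costs sum geometrically, and Step 3 uses at most $Nb$ evaluations. By Lemma 6(4), neighbor lists have size at most $s$, so applying Lemma 1 also fits within the bound. ∎

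### Proof of Theorem 8

**(a)** By Lemma 6(3), FFT finds the clusters. By Lemma 6(4), every close pair lies within a cluster. Evaluate the at most $ms$ test–training pairs within clusters and apply Lemma 1.

**(b)** A close pair fails to collide in all repetitions with probability at most $N^{-3}$. A union bound gives correctness on every input.

To perform the merges in a bucket, run a breadth-first search that compares each dequeued point with all still unvisited points of the bucket. A comparison that finds distance at most $c\tau$ visits a new point, which happens at most $N$ times per repetition. Every other comparison involves a distinct colliding pair at distance above $c\tau$, and the expected number of these is at most $N$. Step 1 therefore takes expected time $dN^{1+o(1)}/\pi$.

Since $c\tau\le g(\xi)$, Lemma 6(4) places each group inside a cluster. So Step 2 uses at most $ms$ evaluations. ∎

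### Proof of Theorem 9

**The base instance.** We choose $a\in(0,1]$ below, and set $\Delta=\lambda+a$. Form blocks of points, with distance $a$ within a block and $\Delta$ between blocks.

- For $\xi\ge2$, take $k-1$ blocks of $s$ points, all called *plain*. Add two points at distance 1 from each other and $\Delta$ from all others. The clusters are the blocks and this pair. We require $\Delta>\xi$.
- For $\xi<2$, take $k$ blocks of $s-2$ points. In each block one point is the *hub* and the others are *plain*. Attach two pendant points to each hub by edges of length 1, and use shortest-path distances. A cluster is a block with its pendants. We require $\Delta>\max\{\gamma,\xi a\}$.

Both constructions are metrics. We check that they have $\tau^*=1$ and satisfy the condition of Lemma 5.

For $\xi\ge2$, different clusters are more than $\xi$ apart. So every $k$-element set of cost at most $\xi$ is a transversal and satisfies (2). Every transversal has cost exactly 1, because of the added pair.

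For $\xi<2$, a pendant is at distance at least $1+\Delta>\xi$ from all other clusters. So every $k$-element set of cost at most $\xi$ is a transversal. It contains no pendant, since sibling pendants are at distance $2>\xi$. Its cost is therefore at least 1, which the hubs attain. Inequality (2) holds for block points because $\Delta>\xi a$, and for pendants because $1+\Delta>\xi$.

For $\lambda>h(\xi)$, the requirements hold with $a=1$ when $\xi\ge2$, and with $a=\gamma/\xi$ when $\xi<2$.

Let half of the blocks, rounded down, be test points together with their pendants. All other points are training points, and all labels are equal. There is no close pair, so every value is zero.

**Hiding a close pair.** Choose a plain test point $t$ and a plain training point $z$. There are $\Omega(N^2)$ choices. Lower $\mathsf d(t,z)$ from $\Delta$ to $\lambda$. Every other point $y$ has $|\mathsf d(t,y)-\mathsf d(z,y)|\le\Delta-a=\lambda$, so the result is still a metric. It has $\phi(z)>0$.

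Run a robust algorithm on both instances with the same random bits. The outputs must differ with probability at least $1/3$, and the runs agree until $(t,z)$ is evaluated. So on the base instance each such pair is evaluated with probability at least $1/3$. Summing over the pairs gives $\Omega(N^2)$.

**Promise algorithms.** For $\lambda>g(\xi)$ it suffices to choose $a$ so that the modified instances are also resilient, with the same clusters and the same $\tau^*$. Every cluster keeps a point at distance above $\xi$ from all other clusters, and no distance involving a pendant or the added pair changes. The arguments above therefore carry over, except for (2) on the pair $\{t,z\}$. That inequality holds if $\lambda>\xi a$, and it is vacuous if no admissible set contains a plain point. At least one of the following cases applies.

- If $\xi\ge2$, take $a=\xi/(\xi+1)$. Then $\lambda>\xi a$ and $\Delta>\xi$.
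- If $\xi<2$ and $\lambda>\xi\gamma/(\xi+1)$, take $a=\gamma/(\xi+1)$. Then $\lambda>\xi a$ and $\Delta>\max\{\gamma,\xi a\}$.
- If $\xi<2$ and $\lambda>\gamma^2$, take $\gamma<a<\min\{1,\lambda/\gamma\}$. Then $\Delta>\max\{\gamma,\xi a\}$. A plain point is at distance $1+a>\xi$ from the pendants of its cluster, so it lies in no admissible set. ∎

### Proof of Theorem 10

Use $k$ blocks, with distance 1 within a block and $\Delta=\xi+\lambda$ between blocks. If every block has at least two points, then $\tau^*=1$, and the instance is $\xi$-resilient by Lemma 5. Put $\delta=\min\{\lambda,1/2\}$. We may assume that no pair is evaluated twice. It suffices to prove the two terms separately.

**The term $N\sigma$.** Give each block $\sigma/2$ test points and $\sigma/2\ge2K$ training points. In each block, the $K$ training points of lowest index have label 0. All other points have label 1. Then $\bar v_t(D)=0$ for every $t$.

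Take a test point $t$ and a label-1 training point $z$ in the same block, and lower their distance to $\delta$. The result is a metric, because $t$ and $z$ have equal distances to all other points. Now $\bar v_t(D)>0$. By the efficiency property, $\sum_z\phi(z)=\frac1m\sum_t\bar v_t(D)$, so the values change. As in the proof of Theorem 9, each of these $\Omega(N\sigma)$ pairs is evaluated with probability at least $1/3$.

**The term $Nk$.** Let all labels be equal. Place $N/2$ test points independently and uniformly into $k/2$ blocks, and place $N/2$ training points likewise into the other blocks. Call this random instance $I$. All its values are zero. Let $T$ be the expected number of evaluations on $I$.

Choose a test point $t$ and a training point $z$ uniformly at random. Form $I'$ by moving them into a new block with internal distance $\delta$. Then $\phi(z)>0$ in $I'$, so runs on $I$ and $I'$ with the same random bits diverge with probability at least $1/3$. With $q=k/12$, divergence implies one of three events.

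1. The run on $I$ evaluates $(t,z)$. This has probability at most $4T/N^2$.
2. The run on $I$ makes more than $q$ evaluations involving $t$ or $z$. By Markov's inequality, this has probability at most $4T/(Nq)$.
3. One of the first $\lfloor q\rfloor$ such evaluations in the run on $I'$ pairs $t$ or $z$ with a member of its block in $I$. Given $t$ and $z$, the run on $I'$ is independent of these two block choices. So this has probability at most $2q/k=1/6$.

Hence $4T/N^2+48T/(Nk)\ge1/6$, and $T=\Omega(Nk)$. By Chernoff bounds, all block sizes lie in $[\sigma/2,2\sigma]$ except with probability at most $N^{-2}$. The exceptional instances contribute at most 1 to $T$, so some instance with these block sizes requires $\Omega(Nk)$ expected evaluations. ∎

## B Expanded Related Work

### B.1 KNN Shapley Values

The recursion for KNN values is due to Jia et al. [4], and Wang et al. [5] introduced a threshold-based utility for privacy purposes. Zhang et al. [1] connected the cost of valuation to perturbation resilience, and theirs is the closest work to ours. Later papers reuse retraining across local supports [18], treat weighted regression [19], and compute Banzhaf values [20]. These concern the valuation of given neighborhoods or rankings, whereas we study the cost of finding the neighborhoods.

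### B.2 Landmarks and Set Cover

Bustos et al. [11] select landmarks heuristically from sampled pairs. Hetland [12] relates optimal search for a single query to dominating set, and obtains a logarithmic guarantee for a greedy method that is told which landmark eliminates the most points. Theorem 3 treats a batch of queries and includes the cost of finding the landmarks. The observation that one distance can be lowered to its landmark bound, used in Theorem 9, also appears in [12, Lemma 1]. The sampling step in Algorithms 1 and 3 follows the set sparsification of [13].

### B.3 Clustering and Perturbation Resilience

Resilience was introduced in [6] and applied to center-based clustering in [9, 21], where center proximity and its triangle-inequality consequences were developed. For $k$-center, Balcan et al. [7] identified 2 as the threshold for recovering the clusters. Chekuri and Gupta [8] proved separation by $\tau^*$ at that threshold, even when only metric perturbations are allowed. Our upper bounds use arbitrary perturbations, as in [1]. Under that definition, Lemma 6(4) gives separation $g(\xi)\tau^*$ for every $\xi>1$, and the modified instances in the proof of Theorem 9 show that this separation is tight.
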